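\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bj}{\mathbf{j}}

\begin{document}
\title{Private Information Retrieval from Finitely Many GRS-Coded Files
with Unknown Numbers of Robust and Byzantine Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Zhang recently determined the capacity of linear, full support-rank
private information retrieval from $M$ files stored with an $[N,K]$ GRS code,
with $T$ colluding, $U$ robust (unresponsive) and $B$ Byzantine servers, when
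$N-U-2B\ge KT$. Their queries depend on $U$ and $B$. We show that this knowledge
is unnecessary. For $M\ge2$, $N\ge K+T$ and suitably long files, we construct one
linear zero-error scheme whose queries and answers do not depend on $U$ or $B$.
By reading answer prefixes of equal length, the user attains the rate
$\frac{r}{N-U}(1+\rho+\cdots+\rho^{M-1})^{-1}$, where $r=N-U-2B$ and
$\rho=\min\{1,\frac{K+T-1}{r}\}$, simultaneously for all $(U,B)$ with $r\ge K$.
This rate is the capacity when $K=1$ or $T=1$, and it equals the full
support-rank capacity when $r\ge KT$. In contrast, no linear, full support-rank
scheme attains it in this way for two different values of $r$ between $KT$ and
$(K+T-1)M$. For $K=T=1$ and $M\ge3$, we also give two capacity-achieving
profiles of unequal prefix lengths that no single scheme can serve. The
construction extends to the retrieval of $P$ out of $M$ files.
\end{abstract}

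\section{Introduction}

In private information retrieval (PIR)~\cite{chor}, a user downloads one of $M$
files from $N$ servers while hiding its index. We consider systems in which each
file is encoded separately by an $[N,K]$ MDS code and any $T$ servers may
collude. The rate of a scheme is the file size divided by the download, and the
capacity is the supremum of the rates. Throughout, we write
\[
\kappa=K+T-1,\qquad \rho_r=\min\{1,\kappa/r\}.
\]

When $K=1$ or $T=1$, the capacity is
$(1+\rho_N+\cdots+\rho_N^{M-1})^{-1}$~\cite{SJ,SJrobust,BUcoded}. For generalized
Reed--Solomon (GRS) storage with $N\ge KT$, the same expression is the capacity
of linear, full support-rank schemes~\cite{lift,holzbaur,SZ}. Outside this class,
higher rates are known for two files and certain $K,T\ge2$~\cite{SJmds,STXZ}.

Now let $U$ servers be robust, meaning unresponsive, and let $B$ servers be
Byzantine. Replicated storage was treated in~\cite{SJrobust,BUbyz}, and
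Tajeddine et al.~\cite{taj} achieved the rate $1-\frac{\kappa+2B}{N-U}$ for GRS
storage. Sun and Zhang~\cite{SZ} improved this, for every finite $M$, to
\begin{equation}\label{eq:rate}
R=\frac{r}{N-U}\bigl(1+\rho_r+\cdots+\rho_r^{M-1}\bigr)^{-1},\qquad r=N-U-2B,
\end{equation}
under the condition $r\ge KT$. They proved that \eqref{eq:rate} is then optimal
among linear, full support-rank schemes, and among all schemes if $K=1$ or $T=1$.

In their scheme, the number of $k$-wise sums requested from a server is tuned to
$r$, so the user must commit to $U$ and $B$ before sending the queries. We ask
whether the finite-$M$ gain in \eqref{eq:rate} survives without this commitment.
Each server should receive one query and send one stream of symbols, and the user
should decide only where to stop reading.

The closest earlier results give rates that do not depend on $M$. Tajeddine and
El Rouayheb~\cite{TE} adapt to the number of unresponsive servers, for $T=1$, by
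sending a second layer of queries. The Staircase-PIR scheme of Bitar and
El Rouayheb~\cite{staircase} uses prefixes as we do, and achieves
$1-\frac{T}{N-U}$ for all $U<N-T$ with replicated storage. The adaptive schemes of
Zhu and Tang~\cite{ZT} cover coded and secure storage, and give
$1-\frac{\kappa}{N-U}$ in our setting. These are the limits of \eqref{eq:rate}
for $B=0$ as $M\to\infty$. To our knowledge, the exact finite-$M$ question has
not been treated even for $K=T=1$ and $B=0$.

We assume $M\ge2$ and $N\ge K+T$, and we are free to choose the file length. Our
contributions are the following.
\begin{itemize}
\item For every GRS storage code, one linear zero-error scheme achieves
\eqref{eq:rate} for all $(U,B)$ with $r\ge K$ simultaneously
(Theorem~\ref{thm:main}). In particular, achievability does not require
$r\ge KT$. When $K=1$ or $T=1$, the scheme works for every linear MDS code and
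achieves the capacity for all these $(U,B)$.
\item If at most $B$ servers may lie but only $b$ do, the same scheme achieves at
least \eqref{eq:rate} with $r=N-U-B-b$. The user need not know $b$
(Corollary~\ref{cor:early}).
\item No linear, full support-rank scheme achieves \eqref{eq:rate}, with prefixes
of equal length, for two different values of $r$ between $KT$ and $\kappa M$
(Theorem~\ref{thm:fsr}). In this range one must therefore leave the class in which
the formula was established.
\item The result does not extend to unequal server speeds. For $K=T=1$ and
$M\ge3$, there are two capacity-achieving profiles of prefix lengths that no
scheme, linear or not, can serve together (Theorem~\ref{thm:unequal}).
\item For the same storage codes, the multi-file rates of~\cite{SZ} are also
achieved by one scheme for all $(U,B)$ (Theorem~\ref{thm:multi}).
\end{itemize}
For $K,T\ge2$, we do not claim optimality among unrestricted schemes.

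We take the Schur product alignment of interference from Freij-Hollanti et
al.~\cite{FGHK}, and the idea of a cyclic shift in the coordinate of the desired
file from Tian, Sun and Chen~\cite{TSC}. The main new step is to write an answer
as a vector of polynomials with one variable for each file. Multiplication by a
fixed polynomial matrix then turns the answer for $r$ servers into the answer for
$r+1$ servers.

\section{Preliminaries}

We write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$. The space of polynomials over $\F$
of degree less than $a$ is $\F[t]_{<a}$. The columns of a matrix $\mathbf G$
indexed by $\cI$ form the matrix $\mathbf G(:,\cI)$.

\subsection{Problem setting}

The files $W^{[1]},\dots,W^{[M]}$ are independent uniform $\ell\times K$ matrices
over $\F_q$, each of size $L=K\ell$. Let $\mathbf G$ generate a linear $[N,K]$ MDS
code. Server $n$ stores the $n$-th column $W_n^{[m]}$ of $W^{[m]}\mathbf G$ for
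every $m$.

To retrieve $W^{[\theta]}$, the user sends queries
$Q_1^{[\theta]},\dots,Q_N^{[\theta]}$ that are independent of the files. Every
scheme is required to be \emph{$T$-private}: for each $T$-set
$\cT\subseteq[N]$, the distribution of $Q_{\cT}^{[\theta]}$ does not depend on
$\theta$. The truthful answer $A_n^{[\theta]}$ is a string of fixed length,
determined by the query and the stored content of server $n$. A robust server
sends nothing, and a Byzantine server sends an arbitrary string of the same
length. The download is the number of symbols that the user reads, and decoding
must have zero error. For $r\in[K:N]$, put
\begin{equation}\label{eq:dr}
d_r=\frac Lr\bigl(1+\rho_r+\cdots+\rho_r^{M-1}\bigr).
\end{equation}
These numbers decrease strictly with $r$.

\begin{definition}
A scheme is \emph{$(r,d)$-decodable} if, for every $\theta$ and every realization
of the queries, the first $d$ symbols of any $r$ truthful answers determine
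$W^{[\theta]}$. It is \emph{universal} if it is $(r,d_r)$-decodable for every
$r\in[K:N]$.
\end{definition}

\begin{definition}[\cite{holzbaur,SZ}]
A scheme is \emph{linear} if each symbol sent by server $n$ has the form
$\sum_m\langle\mathbf q^{[m]},W_n^{[m]}\rangle$, with coefficient vectors
$\mathbf q^{[m]}$ specified by the query. The symbol \emph{involves} file $m$ if
$\mathbf q^{[m]}\ne0$. A linear scheme has \emph{full support-rank} if, for every
file and every $T$ servers, the nonzero coefficient vectors of that file at those
servers are linearly independent.
\end{definition}

The next lemma is the usual minimum distance argument. For $b=B$, its necessity
part appears in~\cite{BUbyz,holzbaur,SZ}.

\begin{lemma}\label{lem:dec}
Let $0\le b\le B$ and $r=N-U-B-b\ge1$. Fix a prefix length for each server. The
following are equivalent.
\begin{enumerate}
\item Any $r$ truthful prefixes determine the desired file.
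\item For any $N-U$ responsive servers, there is a rule that reads their prefixes
and either outputs a file or declines. It never outputs a wrong file if at most
$B$ servers lie, and it never declines if at most $b$ servers lie.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Assume 1). Search for a database whose truthful prefixes differ from the received
ones at no more than $b$ servers. Output its desired file, or decline if there is
no such database. If at most $B$ servers lie, any such database has the same
prefixes as the true one at $r$ or more servers, so the output is correct. If at
most $b$ lie, the true database qualifies.

Conversely, suppose that two databases with different desired files have equal
prefixes at $r$ servers. Choose $B+b$ further servers to be responsive. Let $B$
of them answer according to the first database and $b$ according to the second.
The received word arises from the first database with at most $b$ liars, and from
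the second with at most $B$ liars. This contradicts 2).
\end{IEEEproof}

\subsection{Preparations}

Grouping $e$ rows of each file turns it into a matrix over $\F_{q^e}$, encoded by
the same $\mathbf G$. A linear scheme over $\F_{q^e}$ is thus a linear scheme over
$\F_q$ with all lengths multiplied by $e$. We may therefore extend the field
freely, and we count symbols in the final field $\F$. We repeatedly use the fact
that finitely many nonzero polynomials have a common non-root over a sufficiently
large finite extension. The conditions that we impose are rank conditions, so
they persist under further extensions.

Call the storage code \emph{admissible} if it is a GRS code, or if $K=1$ or $T=1$.
For an admissible code there is, over an extension, a generator matrix
$\mathbf G'$ of an $[N,T]$ MDS code such that the componentwise products of rows
of $\mathbf G$ and rows of $\mathbf G'$ span an $[N,\kappa]$ MDS code
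$\mathcal C^\star$. For GRS storage, take a GRS code on the same evaluation
points~\cite[Proposition 3]{FGHK}. For $T=1$ take the repetition code, and for
$K=1$ take any $[N,T]$ MDS code.

Vectors $f_1,\dots,f_N$ in a common vector space are \emph{aligned} if
$(\varphi(f_1),\dots,\varphi(f_N))\in\mathcal C^\star$ for every linear functional
$\varphi$. Alignment is preserved by sums and by applying one linear map to all
$f_n$. For a $T\ell\times\ell$ matrix $Z$ with square blocks $Z_1,\dots,Z_T$, put
\[
Z(n)=\sum_{\tau=1}^T G'_{\tau,n}Z_\tau .
\]
For any file $W$, the vectors $Z(1)W_1,\dots,Z(N)W_N$ are aligned. Indeed, each
coordinate of $Z_\tau W_n$, as a function of $n$, is a storage codeword.

\begin{lemma}\label{lem:p}
Over a suitable extension there are monic polynomials $p_j(t)$,
$j\in\mathbb Z_N$, of degree $\kappa$ with the following property. Let
$r\in[\kappa:N]$, let $\cI\subseteq[N]$ have size $r$, and let $j\in\mathbb Z_N$.
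If $f_1,\dots,f_N\in\F[t]_{<r}$ are aligned and $p_{j+n}$ divides $f_n$ for all
$n\in\cI$, then $f_1=\cdots=f_N=0$.
\end{lemma}
\begin{IEEEproof}
Fix $r$, $j$ and $\cI=\{n_1,\dots,n_r\}$. The map from aligned tuples to
$(f_n\bmod p_{j+n})_{n\in\cI}$ is linear, between spaces of dimension $\kappa r$.
Since the divisors are monic, its determinant is a polynomial in their
coefficients. It suffices to show that each of these finitely many determinants
is a nonzero polynomial.

Take distinct $\beta_1,\dots,\beta_r$, with indices modulo $r$, and specialize
$p_{j+n_i}=\prod_{k=0}^{\kappa-1}(t-\beta_{i+k})$. Each $\beta_i$ is a root of
$\kappa$ of these polynomials. For a tuple in the kernel, the codeword
$(f_n(\beta_i))_{n\in[N]}$ of $\mathcal C^\star$ therefore has $\kappa$ zeros, so
it vanishes. Every $f_n$ then has $r$ roots and is zero.
\end{IEEEproof}

\begin{lemma}\label{lem:J}
For $a\ge1$, let $J_a(t)$ be the $a\times(a+1)$ matrix defined by
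$(J_a(t)y)_i=y_i-ty_{i+1}$. Multiplication by $J_a(t)$ is a bijection from
$(\F[t]_{<a})^{a+1}$ to $(\F[t]_{<a+1})^{a}$.
\end{lemma}
\begin{IEEEproof}
The dimensions agree. A vector in the kernel satisfies $y_i=t^{a+1-i}y_{a+1}$.
Since $\deg y_1<a$, we get $y_{a+1}=0$ and hence $y=0$.
\end{IEEEproof}

A uniformly random mask would occasionally make the desired symbols dependent.
The following lemma provides a set of masks on which this never happens and which
is symmetric enough for perfect privacy. It is the reason that we do not need
$r\ge KT$.

\begin{lemma}\label{lem:mask}
Suppose that every $r\in[K:N]$ divides $\ell$. Fix finitely many surjective linear
maps $\Pi$, each from the space of columns of length $\ell$ onto a space of
dimension $L/r$, where $r=r(\Pi)\in[K:N]$. There exist finite fields
$\F_0\subseteq\F$, with $\mathbf G$, $\mathbf G'$ and these maps defined over
$\F_0$, matrices $Y_1,\dots,Y_N\in\F_0^{\ell\times\ell}$, and an orbit
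$\Omega\subseteq\F^{T\ell\times\ell}$ of the group
\[
\mathcal G=\bigl\{Z\mapsto SZ+E:\ S\in\mathrm{GL}_{T\ell}(\F_0),\
E\in\F_0^{T\ell\times\ell}\bigr\}
\]
with the following property. For every $Z\in\Omega$, every $\Pi$ and every
$r(\Pi)$-set $\cI$, the map
\[
W\longmapsto\bigl(\Pi\,(Y_n+Z(n))\,W_n\bigr)_{n\in\cI}
\]
is injective on $\F^{\ell\times K}$.
\end{lemma}
\begin{IEEEproof}
For variable $\ell\times\ell$ matrices $X_n$, the map
$W\mapsto(\Pi X_nW_n)_{n\in\cI}$ has an $L\times L$ matrix. We first show that its
determinant is a nonzero polynomial. Since $\Pi$ is surjective, $\Pi X_n$ can be
any $(L/r)\times\ell$ matrix. Split the rows of $W$ into $r$ equal groups, and let
the $i$-th server of $\cI$ select the groups $i,\dots,i+K-1$ modulo $r$. Every row
is selected by $K$ servers, so the MDS property gives injectivity.

Let $\Delta(X_1,\dots,X_N)$ be the product of these determinants over all $\Pi$
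and $\cI$. Choose $\F_0$ and the $Y_n$ with $\Delta(Y_1,\dots,Y_N)\ne0$. The
polynomial
\[
\Delta'(Z)=\Delta\bigl(Y_1+Z(1),\dots,Y_N+Z(N)\bigr)
\]
is nonzero because $\Delta'(0)\ne0$. The group $\mathcal G$ is finite and consists
of invertible affine substitutions. Hence $\prod_{g\in\mathcal G}\Delta'(gZ)$ is a
nonzero polynomial. Choose a non-root over a finite extension $\F$ of $\F_0$, and
let $\Omega$ be its orbit.
\end{IEEEproof}

\section{The universal MDS-TPIR scheme}

\begin{theorem}\label{thm:main}
Let $M\ge2$ and $N\ge K+T$, and let the storage code be admissible. For a suitable
file length there is a universal linear scheme. Consequently, one scheme achieves
the rate \eqref{eq:rate} with zero error for all $(U,B)$ with $N-U-2B\ge K$.
\end{theorem}

We first describe the idea for small parameters.

\subsection{An illustrative example for $(M,N,T,K)=(3,3,1,1)$}

Let $B=0$. The capacity is $9/13$ with three responsive servers and $4/7$ with two,
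whereas Staircase-PIR achieves $2/3$ and $1/2$. For each $216$ file symbols, a
server must therefore supply $104$ symbols in the first case and $189$ in the
second. In the usual optimal schemes~\cite{SJ,SJrobust,SZ}, the short answer
contains $32$ three-wise sums and the long one only $27$. Thus no reordering makes
the first a prefix of the second.

Instead, let a server compute $108$ linear combinations of each file. It regards
them as the coefficients of vectors $\mathbf a(t_2,t_3)$, $\mathbf b(t_1,t_3)$ and
$\mathbf c(t_1,t_2)$, each consisting of $27$ multilinear polynomials. Fix distinct
$\beta_1,\beta_2,\beta_3$. For an index $\bj=(j_1,j_2,j_3)$, form
\[
\mathbf u=(t_1-\beta_{j_1})\,\mathbf a+(t_2-\beta_{j_2})\,\mathbf b
+(t_3-\beta_{j_3})\,\mathbf c .
\]
The entries of $\mathbf u$ are multilinear and vanish at a known point, so
$\mathbf u$ takes $27\cdot7=189$ symbols. Let $\Phi$ be a fixed $4\times27$ matrix
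of multilinear polynomials. The entries of $\Phi\mathbf u$ have degree at most two
in each variable and vanish at the same point, so $\Phi\mathbf u$ takes
$4\cdot26=104$ symbols. The server sends $\Phi\mathbf u$ first, and then the
remaining information in $\mathbf u$.

To retrieve the first file, the user arranges that the last two terms of
$\mathbf u$ have the same sum $\mathbf f$ at all servers, while $j_1$ differs
between servers. Substituting $t_1=\beta_{j_1}$ gives one evaluation of
$\mathbf f$, or of $\Phi\mathbf f$, per server. Two evaluations determine
$\mathbf f$, and three determine $\Phi\mathbf f$. The user thus obtains
$\mathbf a$ from two servers or $\Phi\mathbf a$ from three. For a suitable $\Phi$,
this gives $2\cdot108$ or $3\cdot72$ desired symbols, which is $216$ in both cases.
In the general scheme every server processes all indices $\bj$, so that the
indices reveal nothing.

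\subsection{General achievable scheme}

Let $\Lambda=\operatorname{lcm}(1,\dots,N)$, $\lambda=\Lambda^{M+1}$ and
$L=N^M\lambda$. We split each vector $y\in\F^\ell$ into blocks $y_{\bj}$ of length
$\lambda/K$, indexed by $\bj=(j_1,\dots,j_M)\in\mathbb Z_N^M$.

For $r\in[\kappa+1:N]$, let $\cR_r$ be the space of polynomials in $t_1,\dots,t_M$
of degree less than $r$ in each variable. Let $\cR_{r,m}\subseteq\cR_r$ consist of
those of degree less than $r-\kappa$ in $t_m$. Define the integer
\[
s_r=\frac{\lambda}{(r-\kappa)r^M},\qquad\text{so that}\qquad
\dim\cR_{r,m}^{\,s_r}=\frac\lambda r .
\]
Fix polynomials $p_j$ as in Lemma~\ref{lem:p}. For $r\in[\kappa+1:N-1]$, fix an
$s_{r+1}\times s_r$ matrix $\Phi_r$ of multilinear polynomials such that
\begin{equation}\label{eq:onto}
\Phi_r\,\cR_{r,m}^{\,s_r}=\cR_{r+1,m}^{\,s_{r+1}}\qquad\text{for every }m\in[M].
\end{equation}
Its existence is proved in Lemma~\ref{lem:Phi}. All these choices are public and
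independent of $\theta$.

\begin{itemize}
\item \emph{Projections.} For $m\in[M]$ and $r\in[K:N]$, define a linear map
$\pi_{r,m}$ on one block. For $r\le\kappa$, it returns the first $\lambda/r$
coordinates. For $r=\kappa+1$, it returns the first $\lambda/r$ coordinates, read
as the coefficients of an element of $\cR_{r,m}^{\,s_r}$. The remaining maps are
given by $\pi_{r+1,m}=\Phi_r\pi_{r,m}$. Let $\Pi_{r,m}$ apply $\pi_{r,m}$ to every
block. By \eqref{eq:onto}, it maps $\F^\ell$ onto a space of dimension $L/r$. Apply
Lemma~\ref{lem:mask} to all the $\Pi_{r,m}$ to obtain $Y_1,\dots,Y_N$ and $\Omega$.

\item \emph{Queries.} The user draws $Z^{[1]},\dots,Z^{[M]}$ independently and
uniformly from $\Omega$. Let $\mathbf e_\theta$ be the $\theta$-th unit vector of
$\mathbb Z_N^M$, and let $\Sigma_{\theta,n}$ be the permutation matrix with
$(\Sigma_{\theta,n}z)_{\bj+n\mathbf e_\theta}=z_{\bj}$. Server $n$ receives the
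matrices
\begin{equation}\label{eq:query}
X_n^{[m]}=\Sigma_{\theta,n}\bigl(Z^{[m]}(n)+\mathbf 1_{\{m=\theta\}}Y_n\bigr),
\qquad m\in[M].
\end{equation}

\item \emph{Messages.} The server computes $y^{[m]}=X_n^{[m]}W_n^{[m]}$ and stacks
these vectors into $y\in\F^{M\ell}$. Its \emph{level-$r$ message} is
\begin{equation}\label{eq:message}
\Gamma_r(y)=
\begin{cases}
\bigl(\pi_{r,m}\,y^{[m]}_{\bj}\bigr)_{m,\bj}, & K\le r\le\kappa,\\[2mm]
\Bigl(\sum_{m=1}^M p_{j_m}(t_m)\,\pi_{r,m}\,y^{[m]}_{\bj}\Bigr)_{\bj},
& \kappa<r\le N.
\end{cases}
\end{equation}

\item \emph{Answers.} The message $\Gamma_{r+1}(y)$ is a linear function of
$\Gamma_r(y)$. For $r\le\kappa$, it uses only coordinates listed in $\Gamma_r(y)$.
For $r>\kappa$, it is obtained by multiplying every component by $\Phi_r$. Hence
the row spaces of $\Gamma_N,\Gamma_{N-1},\dots,\Gamma_K$ form an increasing chain.
Fix a matrix $\boldsymbol\Gamma$ whose first $\operatorname{rank}\Gamma_r$ rows
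form a basis of the row space of $\Gamma_r$, for every $r$. The answer is
$\boldsymbol\Gamma y$. Its first $\operatorname{rank}\Gamma_r$ symbols are
equivalent to the level-$r$ message.
\end{itemize}

\subsection{Correctness, privacy and rate}

\begin{lemma}\label{lem:Phi}
Over a suitable extension, matrices $\Phi_r$ satisfying \eqref{eq:onto} exist.
\end{lemma}
\begin{IEEEproof}
Any $s_{r+1}\times s_r$ matrix of multilinear polynomials maps
$\cR_{r,m}^{\,s_r}$ into $\cR_{r+1,m}^{\,s_{r+1}}$. It suffices to find, for each
$m$ separately, one such matrix for which the map is onto. For each $m$, some
maximal minor of the map is then a nonzero polynomial in the coefficients of
$\Phi_r$, and we take a common non-root of these $M$ polynomials.

Fix $m$ and consider the Kronecker product
\[
J_r(t_1)\otimes\cdots\otimes J_{r-\kappa}(t_m)\otimes\cdots\otimes J_r(t_M),
\]
in which only the $m$-th factor has index $r-\kappa$. It has multilinear entries,
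$a=(r-\kappa)r^{M-1}$ rows and $a'=(r+1-\kappa)(r+1)^{M-1}$ columns. Multiplication
by it is a tensor product of the bijections in Lemma~\ref{lem:J}, so it is a
bijection $\cR_{r,m}^{\,a'}\to\cR_{r+1,m}^{\,a}$.

Both $r(r+1)$ and $(r-\kappa)(r+1-\kappa)$ divide $\Lambda$, so $c=s_{r+1}/a$ is an
integer. Place $c$ copies of the Kronecker product on a diagonal. The resulting
matrix has $s_{r+1}$ rows and $ca'=\frac{r}{r+1}s_r$ columns. Padding it with zero
columns gives the required matrix.
\end{IEEEproof}

\subsubsection{Correctness}
Fix the queries and an $r$-set $\cI$. By linearity, it suffices to show that
$W^{[\theta]}=0$ whenever the level-$r$ messages of all servers in $\cI$ vanish. Put
\[
z_n^{[m]}=\bigl(Z^{[m]}(n)+\mathbf 1_{\{m=\theta\}}Y_n\bigr)W_n^{[m]} .
\]
By Lemma~\ref{lem:mask}, we only need to prove that
\begin{equation}\label{eq:goal}
\Pi_{r,\theta}\,z_n^{[\theta]}=0\qquad\text{for all }n\in\cI .
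\end{equation}
For $r\le\kappa$, the message lists the blocks of this vector in a permuted order,
so \eqref{eq:goal} holds.

Let $r>\kappa$ and fix $\bj$. The component of the message of server $n$ with index
$\bj+n\mathbf e_\theta$ is
\begin{equation}\label{eq:component}
f_n+p_{j_\theta+n}(t_\theta)\,\pi_{r,\theta}\bigl(z_n^{[\theta]}\bigr)_{\bj},
\qquad\text{where}\quad
f_n=\sum_{m\ne\theta}p_{j_m}(t_m)\,\pi_{r,m}\bigl(z_n^{[m]}\bigr)_{\bj}
\in\cR_r^{\,s_r}.
\end{equation}
For $m\ne\theta$, the vectors $z_1^{[m]},\dots,z_N^{[m]}$ are aligned, and the
linear map applied to them in \eqref{eq:component} does not depend on $n$. Hence
$f_1,\dots,f_N$ are aligned. For $n\in\cI$, the component vanishes, so
$p_{j_\theta+n}(t_\theta)$ divides $f_n$.

Choose one of the $s_r$ coordinates and one monomial in the variables other than
$t_\theta$. The corresponding coefficients of $f_1,\dots,f_N$ are aligned
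polynomials in $\F[t_\theta]_{<r}$, with the same divisibility property. They vanish
by Lemma~\ref{lem:p}. Thus $f_n=0$ for all $n\in[N]$. Since
$p_{j_\theta+n}\ne0$, it follows that $\pi_{r,\theta}(z_n^{[\theta]})_{\bj}=0$ for
$n\in\cI$. This holds for all $\bj$, which proves \eqref{eq:goal}.

\subsubsection{Privacy}
Fix a $T$-set $\cT$ and a file $m$. By \eqref{eq:query}, stacking the matrices
$X_n^{[m]}$, $n\in\cT$, gives $SZ^{[m]}+E$, where $E$ is a fixed matrix over $\F_0$
and
\[
S=\operatorname{diag}(\Sigma_{\theta,n})_{n\in\cT}\,
\bigl(\mathbf G'(:,\cT)^{\top}\otimes I_\ell\bigr)\in\mathrm{GL}_{T\ell}(\F_0).
\]
This transformation belongs to $\mathcal G$, so it permutes $\Omega$. For every
$\theta$, the servers in $\cT$ therefore see $M$ independent uniform elements of
$\Omega$.

\subsubsection{Rate}
For $r\le\kappa$, we have $\operatorname{rank}\Gamma_r=ML/r=d_r$. For $r>\kappa$,
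the space $\sum_mp_{j_m}(t_m)\cR_{r,m}$ is the kernel of the surjection
\[
\cR_r=\bigotimes_{m=1}^M\F[t_m]_{<r}\longrightarrow
\bigotimes_{m=1}^M\F[t_m]/(p_{j_m}),
\]
so it has dimension $r^M-\kappa^M$. The maps $\pi_{r,m}$ are onto, and different
pairs $(m,\bj)$ use disjoint coordinates of $y$. Hence
\[
\operatorname{rank}\Gamma_r=N^Ms_r(r^M-\kappa^M)
=\frac{L\,(1-\rho_r^M)}{r-\kappa}=d_r .
\]
The scheme is thus universal. By Lemma~\ref{lem:dec} with $b=B$, the user can decode
after reading $d_r$ symbols from each responsive server, where $r=N-U-2B$. The rate
$L/((N-U)d_r)$ equals \eqref{eq:rate}. This proves Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:early}
In the scheme of Theorem~\ref{thm:main}, let $N-U-2B\ge K$, and suppose that an
unknown number $b\le B$ of servers lie. A user who knows $B$ can decode with zero
error after reading at most $d_{N-U-B-b}$ symbols from each responsive server.
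\end{corollary}
\begin{IEEEproof}
For $b'=0,1,\dots,B$, read the prefixes of length $d_{N-U-B-b'}$ and apply the rule
of Lemma~\ref{lem:dec} with parameter $b'$. Stop at the first output. It is correct,
and it occurs no later than stage $b'=b$.
\end{IEEEproof}

\begin{remark}
Our definition of privacy concerns the queries, but the stopping time can also be
controlled. If $N-U-2B>\kappa$, the correctness proof shows that, at each level $r$
used above, any $r$ truthful messages determine all $N$. Stage $b'$ then succeeds
exactly when at most $b'$ of the prefixes read have been altered. The stopping time
is therefore determined by the responsive set and the pattern of alterations.
\end{remark}

\begin{remark}
Long files are unavoidable. For $K=T=1$, we have
$d_r=L(1+r+\cdots+r^{M-1})/r^M$, and these numbers are all integers only if
$\Lambda^M$ divides $L$. Our scheme uses $N^M\Lambda^{M+1}$ symbols of a large
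extension field, whose size we have not optimized.
\end{remark}

\section{Converse bounds}

In this section, all entropies are conditioned on the queries of the retrieval under
consideration.

\subsection{Optimality for $K=1$ or $T=1$}

The following is the converse recursion of~\cite{SJ,SJrobust,BUcoded}. We include it
because we also need its intermediate steps.

\begin{lemma}\label{lem:rec}
Let $K=1$ or $T=1$, and let $\cI$ be a set of $r\ge K$ servers. Let
$V_n^{[\theta]}$ be a prefix of $A_n^{[\theta]}$ whose length depends only on $n$.
Suppose that $V_{\cI}^{[\theta]}$ determines $W^{[\theta]}$ for every $\theta$. Then,
for $\cJ\subseteq[M]$ and $\theta\notin\cJ$,
\[
H\bigl(V_{\cI}^{[\theta]}\mid W^{[\cJ]}\bigr)\ge
L\bigl(1+\rho_r+\cdots+\rho_r^{M-|\cJ|-1}\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Put $\cJ'=\cJ\cup\{\theta\}$. The left side equals
$L+H(V_{\cI}^{[\theta]}\mid W^{[\cJ']})$, which settles the case $\cJ'=[M]$.
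Otherwise choose $\theta'\notin\cJ'$. For $\cS\subseteq\cI$ of size
$\min\{\kappa,r\}$, we have
\[
H\bigl(V_{\cI}^{[\theta]}\mid W^{[\cJ']}\bigr)\ge
H\bigl(V_{\cS}^{[\theta]}\mid W^{[\cJ']}\bigr)
=H\bigl(V_{\cS}^{[\theta']}\mid W^{[\cJ']}\bigr).
\]
For $K=1$, the equality follows from $T$-privacy. For $T=1$, the contents of the $K$
servers are conditionally independent, so each side is a sum of single-server terms,
to which privacy applies. By Han's inequality~\cite{CT}, the average of the last term
over $\cS$ is at least $\rho_rH(V_{\cI}^{[\theta']}\mid W^{[\cJ']})$. Downward
induction on $|\cJ|$ finishes the proof.
\end{IEEEproof}

Let $K=1$ or $T=1$ and $r=N-U-B-b\ge K$. If a scheme admits the rule in
Lemma~\ref{lem:dec}, then Lemma~\ref{lem:rec} shows that any $r$ of its prefixes have
total length at least $rd_r$. By averaging, the responsive servers supply at least
$(N-U)d_r$ symbols. Taking $b=B$ shows that Theorem~\ref{thm:main} achieves the
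capacity for every $(U,B)$ in its range. For general $b$, the prefix length in
Corollary~\ref{cor:early} is optimal as well.

\subsection{Full support-rank schemes}

\begin{theorem}\label{thm:fsr}
Let $M\ge2$ and $KT\le r'<r\le\min\{N,\kappa M\}$. For any linear MDS storage code,
no linear, full support-rank scheme is both $(r,d_r)$-decodable and
$(r',d_{r'})$-decodable.
\end{theorem}
\begin{IEEEproof}
We examine the case of equality in the converse of~\cite{holzbaur}. Consider an
$(r,d_r)$-decodable scheme of full support-rank, and fix its queries. Restricting a
symbol to $\cJ\subseteq[M]$ means setting all other files to zero.

We first show that the nonzero restricted symbols of any set $\cS$ of $\kappa$
servers are linearly independent. Take a linear relation among them and a file
$m\in\cJ$. The relation gives $\sum_{n\in\cS}\langle u_n,W_n^{[m]}\rangle=0$ for all
$W^{[m]}$, where $u_n$ is the corresponding combination of coefficient vectors at
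server $n$. For any $T$-set $\cT\subseteq\cS$, there is a storage codeword $(c_n)$
that vanishes exactly on the $K-1$ positions of $\cS\setminus\cT$. Substituting
$W_n^{[m]}=c_nv$ for arbitrary $v$ gives $\sum_{n\in\cT}c_nu_n=0$. By full
support-rank, every symbol at a server of $\cT$ that involves file $m$ has
coefficient zero in the relation. Varying $m$ and $\cT$ shows that the relation is
trivial.

Now let $\theta\in\cJ$, and restrict the prefixes of length $d_r$ of an $r$-set $\cI$
to $\cJ$. By decodability, their rank is $L$ plus their rank after restriction to
$\cJ\setminus\{\theta\}$. The first rank is at most the number of nonzero restricted
symbols. The second is at least the number of symbols that remain nonzero at any
chosen $\kappa$ servers of $\cI$.

Let $\nu(\cJ)$ be the expected number of symbols, among the first $d_r$ of a uniformly
random server, that involve some file of $\cJ$. By privacy, it does not depend on the
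desired index. Averaging over the queries and the server sets gives
\[
r\,\nu(\cJ)\ge L+\kappa\,\nu(\cJ\setminus\{\theta\})\qquad
\text{for all }\theta\in\cJ .
\]
Put $\varepsilon(\cJ)=\nu(\cJ)-\frac Lr\sum_{i=0}^{|\cJ|-1}\rho_r^i$. Then
$\varepsilon(\cJ)\ge\rho_r\,\varepsilon(\cJ\setminus\{\theta\})$, while
$\varepsilon(\emptyset)=0$ and $\varepsilon([M])\le0$. Hence $\varepsilon$ vanishes
identically. By inclusion--exclusion, the expected number of symbols in the prefix
that involve all $M$ files is
\begin{equation}\label{eq:full}
\frac Lr\sum_{k=1}^M(-1)^{k+1}\binom Mk\bigl(1+\rho_r+\cdots+\rho_r^{k-1}\bigr)
=\frac Lr\Bigl(1-\frac\kappa r\Bigr)^{M-1}.
\end{equation}
If the scheme is also $(r',d_{r'})$-decodable, the same formula holds for $r'$. The
right side of \eqref{eq:full} increases strictly on $\kappa\le r\le\kappa M$. The
prefix of length $d_r$ would thus contain more such symbols, on average, than the
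longer prefix of length $d_{r'}$, which is impossible.
\end{IEEEproof}

\subsection{Prefixes of unequal length}

Let $K=T=1$ and $U=B=0$, and put
\[
h=\frac LN\sum_{i=0}^{M-2}N^{-i},\qquad g=\frac{L}{N^{M-1}} .
\]
The optimal total download is $Nd_N=Nh+g=L+h$. In \emph{profile $i$}, the user reads
$h+g$ symbols from server $i$ and $h$ symbols from every other server. Each profile
is achieved by the scheme of~\cite[Section 5]{SJlength}, after relabeling the servers.
See~\cite{BUasym} for general traffic profiles that are known in advance. The next
theorem shows that not knowing which server is faster costs a positive fraction of
$L$.

\begin{theorem}\label{thm:unequal}
Let $K=T=1$, $N\ge2$ and $M\ge3$. Suppose that a scheme, not necessarily linear, is
decodable in both profile $1$ and profile $2$ after every prefix is lengthened by
$\delta/N\ge0$ symbols. Then
\[
\delta\ge\frac{L}{(7N+5)N^{M-1}} .
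\]
\end{theorem}
\begin{IEEEproof}
Let $V=(V_1,\dots,V_N)$ and $V'=(V'_1,\dots,V'_N)$ be the prefixes in the two profiles.
Each tuple has total length $L+h+\delta$. If file $m$ is desired, each tuple therefore
has entropy at most $h+\delta$ given $W^{[m]}$. By privacy, the conditional entropy of
a single prefix does not depend on the desired index. From now on let $\theta=1$. Then
\begin{equation}\label{eq:single}
H(V_n\mid W^{[m]})\le h+\delta,\qquad H(V'_n\mid W^{[m]})\le h+\delta
\qquad\text{for all }n,m .
\end{equation}
Lemma~\ref{lem:rec} with desired index $2$ and $\cJ=\{1\}$, together with privacy, gives
$\sum_nH(V'_n\mid W^{[1]})\ge Nh$. Hence $H(V'_1\mid W^{[1]})\ge h-(N-1)\delta$. Since
$V'_1$ is a prefix of $V_1$, we obtain $H(V_1\mid V'_1,W^{[1]})\le N\delta$.

Put $\mathsf X=V_1$ and $\mathsf Y=(V'_2,\dots,V'_N)$. Since $V'$ determines $W^{[1]}$,
\[
H(\mathsf X,\mathsf Y)\le H(V')+H(V_1\mid V'_1,W^{[1]})\le L+h+(N+1)\delta .
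\]
Lemma~\ref{lem:rec} gives $H(V),H(V')\ge L+h$. We obtain $\mathsf X$ from $V$ and
$\mathsf Y$ from $V'$ by deleting $N$ prefixes in all, each of length $h+\delta/N$. Thus
\[
H(\mathsf X)+H(\mathsf Y)\ge2(L+h)-Nh-\delta=L+h+g-\delta .
\]
For $m\in\{2,3\}$, Lemma~\ref{lem:rec} also gives
$H(\mathsf X,\mathsf Y\mid W^{[m]})\ge H(V'\mid W^{[m]})\ge Nh$. With \eqref{eq:single},
these bounds imply
\[
I(\mathsf X;\mathsf Y)\ge g-(N+2)\delta,\qquad
I(W^{[2]};\mathsf X,\mathsf Y)\le g+(N+1)\delta,\qquad
I(\mathsf X;\mathsf Y\mid W^{[m]})\le N\delta .
\]
The Zhang--Yeung inequality~\cite{ZY} states that any four discrete random variables
satisfy
\[
2I(\mathsf X;\mathsf Y)\le I(\mathsf A;\mathsf B)+I(\mathsf A;\mathsf X,\mathsf Y)
+3I(\mathsf X;\mathsf Y\mid\mathsf A)+I(\mathsf X;\mathsf Y\mid\mathsf B).
\]
Apply it with the independent variables $\mathsf A=W^{[2]}$ and $\mathsf B=W^{[3]}$ for
each realization of the queries, and average. This gives
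$2g-2(N+2)\delta\le g+(5N+1)\delta$, that is, $g\le(7N+5)\delta$.
\end{IEEEproof}

\section{Extension to multi-file retrieval}

The user now wants the files indexed by a $P$-set $\mathcal P\subseteq[M]$, and the
distribution of any $T$ queries must not depend on $\mathcal P$. The rate is $PL$
divided by the download. As in~\cite{BUmulti,ZG,SZ}, we combine the files by a fixed
$P\times M$ matrix $\mathbf D$ in which any $P$ columns are independent.

\begin{theorem}\label{thm:multi}
Let $1\le P\le M$ and $N\ge K+T$, and let the storage code be admissible. For a suitable
file length, one linear zero-error scheme achieves, with prefixes of equal length, the
rate
\[
R=\frac{r}{N-U}\Bigl(1+\rho_r\,\frac{M-P}{P}\Bigr)^{-1},\qquad r=N-U-2B,
\]
simultaneously for all $(U,B)$ with $r\ge K$.
\end{theorem}

Sun and Zhang~\cite{SZ} achieve this rate for each fixed $(U,B)$ with $r\ge KT$, and
prove that it is the capacity if, in addition, $P\ge M/2$ and $\min\{K,T\}=1$. Our scheme
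is therefore optimal in all those cases at once.

\subsection{Achievable scheme}

Take $L=\Lambda^2$. For $r\in[K:\kappa]$, let $\Pi_r$ return the first $L/r$ coordinates
of a vector in $\F^\ell$. Identify the image of $\Pi_\kappa$ with
$(\F[t]_{<\kappa})^{L/\kappa^2}$. For $r\in[\kappa:N-1]$, let $\Psi_r$ consist of
$L/(r(r+1)^2)$ diagonal copies of $J_r(t)$, padded with zero columns to size
$\frac{L}{(r+1)^2}\times\frac{L}{r^2}$. Put $\Pi_{r+1}=\Psi_r\Pi_r$. By
Lemma~\ref{lem:J}, $\Pi_r$ maps onto $(\F[t]_{<r})^{L/r^2}$ for every $r\ge\kappa$.

Apply Lemma~\ref{lem:mask} to these maps, and draw the $Z^{[m]}$ independently and
uniformly from $\Omega$. Server $n$ receives
\[
X_n^{[m]}=Z^{[m]}(n)+\mathbf 1_{\{m\in\mathcal P\}}Y_n,\qquad m\in[M].
\]
At level $r$, write $u_n^{[m]}=\Pi_rX_n^{[m]}W_n^{[m]}$. For $r\le\kappa$, the message
lists all the $u_n^{[m]}$. For $r>\kappa$, it consists of
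\[
\Bigl(\sum_{m=1}^MD_{i,m}\,u_n^{[m]}\Bigr)_{i\in[P]}
\qquad\text{and}\qquad
\bigl(u_n^{[m]}\bmod p_n\bigr)_{m\in[M]} .
\]
Multiplication by $\Psi_r$ commutes with $\mathbf D$ and is well defined modulo $p_n$.
Thus the level-$(r+1)$ message is again a linear function of the level-$r$ message. Each
server orders its answer by a basis adapted to its chain of row spaces, as before.

\subsection{Correctness, privacy and rate}

Suppose that the level-$r$ messages of an $r$-set $\cI$ vanish. If $r>\kappa$ and
$m\notin\mathcal P$, then $u_1^{[m]},\dots,u_N^{[m]}$ are aligned, and $p_n$ divides
$u_n^{[m]}$ for $n\in\cI$. They vanish by Lemma~\ref{lem:p} with $j=0$. Since
$\mathbf D(:,\mathcal P)$ is invertible, we get $u_n^{[m]}=0$ for $m\in\mathcal P$ and
$n\in\cI$. For $r\le\kappa$, this last statement is immediate. Lemma~\ref{lem:mask} now
gives $W^{[m]}=0$ for all $m\in\mathcal P$, which proves correctness.

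For each file, the matrices received by $T$ servers form the image of $Z^{[m]}$ under a
fixed element of $\mathcal G$. These images are independent and uniform on $\Omega$ for
every $\mathcal P$, which proves privacy.

For $r>\kappa$, the tuple $(u_n^{[m]})_{m\in[M]}$ lies in a space of dimension $ML/r$.
The message vanishes exactly when $u_n^{[m]}=p_nv^{[m]}$, with
$v^{[m]}\in(\F[t]_{<r-\kappa})^{L/r^2}$ and $\sum_mD_{i,m}v^{[m]}=0$ for all $i$. This
kernel has dimension $(M-P)(r-\kappa)L/r^2$. The prefix length at level $r$ is therefore
\[
\frac Lr\bigl(P+\rho_r(M-P)\bigr),
\]
and the same formula holds for $r\le\kappa$. Lemma~\ref{lem:dec} applies without change
to a set of desired files. Taking $r=N-U-2B$ proves Theorem~\ref{thm:multi}.

\section{Conclusion}

For GRS-coded storage and suitably long files, the single-file and multi-file rates
of~\cite{SZ} can be achieved without knowing the numbers of robust and Byzantine servers
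when the queries are sent. For single-file retrieval with $K=1$ or $T=1$, one scheme
achieves the capacity for all $(U,B)$ with $N-U-2B\ge K$. Theorems~\ref{thm:fsr}
and~\ref{thm:unequal} show that this fails in general if we require full support-rank or
allow unknown unequal prefix lengths.

We leave open whether the higher two-file rates of~\cite{SJmds,STXZ} for $K,T\ge2$ can
also be achieved at all levels by one scheme, and whether universal schemes have explicit
constructions without a large field extension.

\end{document}
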